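# Optimal convergence rates for weighted energy-dissipation functionals with rough forcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the distance between the minimizers of the weighted energy-dissipation functionals and the forced gradient flow of a lower semicontinuous λ-convex energy in a Hilbert space. For sufficiently regular and accurately approximated initial data, the uniform error is of order $\varepsilon^r$ if the force is of class $B^{r-1/2}_{2,\infty}$ in time, $0<r<1$, and of order $\varepsilon$ if it has bounded variation. In particular, convergence holds when the force is the derivative of a $C^\alpha$ path with $\alpha>1/2$. Examples show that these orders are optimal and that minimizers may diverge for $\alpha=1/2$. For square-integrable forces and well-prepared data of finite energy we also prove strong convergence in $H^1$, a question left open by Mielke & Stefanelli.

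*Key words and phrases.* Gradient flow, elliptic regularization, error estimate, Besov space.

## 1. Introduction

Let $H$ be a real Hilbert space, with scalar product $(\cdot,\cdot)$ and norm $|\cdot|$. We fix a proper and lower semicontinuous energy $\phi:H\to(-\infty,\infty]$ such that $\psi\doteq\phi+(\Lambda/2)|\cdot|^2$ is convex for some $\Lambda\ge0$. Thus $\phi$ is λ-convex with $\lambda=-\Lambda$. Our subject is the approximation of the forced gradient flow

$$u'+\partial\phi(u)\ni f\quad\text{in }(0,T),\qquad u(0)=u_0. \tag{1.1}$$

Following Mielke & Ortiz [MO08], one replaces $u$ by the minimizer $u_\varepsilon$ of the *weighted energy-dissipation* (WED) functional

$$I_\varepsilon(w)\doteq\int_0^T \mathrm e^{-t/\varepsilon}\Big(\frac12|w'|^2+\frac1\varepsilon\big(\phi(w)-(f,w)\big)\Big)\,\mathrm dt \tag{1.2}$$

over $K(u_{0\varepsilon})\doteq\{w\in H^1(0,T;H):w(0)=u_{0\varepsilon}\}$, where $u_{0\varepsilon}$ approximates $u_0$. Since a single minimization produces the whole trajectory, relaxation methods become available for evolution problems [CO08].

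The basic convergence theorem is due to Mielke & Stefanelli [MS11, Thm. 1.1]. For $u_0\in D(\phi)$, $f\in L^2(0,T;H)$, and suitable $u_{0\varepsilon}$, they prove that $u_\varepsilon\to u$ uniformly with error $O(\varepsilon^{1/2})$. They also show that this exponent cannot be raised within that class of data. Their argument needs a square-integrable force, and it stops at order $1/2$ however smooth the data are.

We remove both restrictions. The regularity of the data is measured by

$$\kappa(\varepsilon)\doteq\inf\big\{|u_0-x|+\varepsilon|\xi|:\ \xi\in\partial\phi(x)\big\},\qquad \omega(h)\doteq\sup_{0<s\le h}\|f-f(\cdot-s)\|_*. \tag{1.3}$$

Here $f$ is set to zero for negative times. The norm $\|\cdot\|_*$, defined in Subsection 2.2, is dual to that of $L^\infty\cap B^{1/2}_{2,\infty}$ and is weaker than the $L^1$ norm. Writing $\|\cdot\|_C$ for the norm of $C([0,T];H)$, we can state the main result.

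**Theorem 1.1 (Error estimate).** *Let $u_0\in\overline{D(\phi)}$ and $u_{0\varepsilon}\in D(\phi)$. Let $f$ be the distributional derivative of a function in $C([0,T];H)$, and assume that $\omega(h)\to0$ as $h\to0$. If $32\Lambda\varepsilon\le1$, then*

$$\|u_\varepsilon-u\|_C\le c\,\big(|u_{0\varepsilon}-u_0|+\kappa(\varepsilon)+\omega(\varepsilon)\big), \tag{1.4}$$

*where $c$ depends on $\Lambda T$ only.*

For $f\in L^1(0,T;H)$, the function $u$ is the usual weak solution of (1.1). For rougher forces it is the uniform limit of the solutions with mollified force, and the existence of this limit is part of the assertion. If $\phi$ is convex, $c$ is an absolute constant.

**Corollary 1.2 (Convergence rates).** *Let $u_{0\varepsilon}\in D(\phi)$. In each row below, if $|u_{0\varepsilon}-u_0|$ has the indicated order as $\varepsilon\to0$, then so does $\|u_\varepsilon-u\|_C$.*

| Initial datum $u_0$ | Force $f:(0,T)\to H$ | Order |
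|---|---|---|
| $\overline{D(\phi)}$ | $L^1+B^{-1/2}_{2,1}$ | $o(1)$ |
| $D_{r,\infty}$, $0<r<1$ | $B^{r-1/2}_{2,\infty}$ | $O(\varepsilon^r)$ |
| $D(\partial\phi)$ | $BV+B^{1/2}_{2,1}$ | $O(\varepsilon)$ |

The interpolation sets $D_{r,\infty}$ are recalled in Subsection 2.1. The theorem of [MS11] is contained in the case $r=1/2$. None of the exponents can be improved, and minimizers may diverge when $f$ is the derivative of a $C^{1/2}$ path (Subsection 5.3). We also answer the question, raised in [MS11, Subsect. 5.4], of strong convergence in $H^1(0,T;H)$ for the data considered there (Subsection 5.2).

The proof starts from the Euler system of $I_\varepsilon$, which formally reads

$$-\varepsilon u_\varepsilon''+u_\varepsilon'+\partial\phi(u_\varepsilon)\ni f,\qquad u_\varepsilon(0)=u_{0\varepsilon},\qquad u_\varepsilon'(T)=0. \tag{1.5}$$

We compare $u_\varepsilon$ with an exponential average $v$ of the *future* values of $u$. This average satisfies $-\varepsilon v''+v'=u'$, so it solves the equation in (1.5) with the subgradient evaluated at $u$ in place of $v$. By convexity, the resulting defect is controlled by time translations of $u$ (Section 3). These are then estimated by $\omega$, at all scales simultaneously (Section 4).

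Elliptic regularization in time is classical for linear equations [LM72], and Ilmanen [Ilm94] applied its variational form to mean curvature flow. After [MS11], the WED approach was extended to doubly nonlinear equations [AS11], nonconvex energies [AS16], metric spaces [RSSS19, GQ26], and maps into CAT(0) spaces [LSSW26]. Quantitative estimates are combined with Γ-convergence in [LM19], and stochastic forces are treated in [SS21] through a different functional on adapted processes. See [Ste25] for a survey. These works enlarge the class of equations, whereas we keep the Hilbert setting.

For (1.2) with a general λ-convex energy, we know of no earlier proof of an order above $1/2$, nor of convergence for forces of negative regularity in time. The order $\varepsilon^r$ is stated in [MS11, Subsects. 5.2, 7.1] for $u_0\in D_{r,\infty}$, $f\in L^2$, and $0<r<1$. However, the estimate used there contains the term $\varepsilon\int|u'|^2$ and only reaches $r\le1/2$. Theorem 5.3 shows that larger $r$ requires a further assumption on $f$.

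The closest results concern the implicit Euler scheme, whose first-order convergence for subdifferentials is due to Rulla [Rul96], Savaré [Sav96], and Nochetto, Savaré, & Verdi [NSV00]. From [Sav96] we take the pairing of $L^\infty\cap B^{1/2}_{2,\infty}$ with $L^1+B^{-1/2}_{2,1}$ and the idea that convexity controls time translations. Exponential averaging in time is a standard parabolic device [Lan81], which also appears in the WED context in [BDM14].

## 2. Preliminaries

Up to the end of Section 4, the letter $c$ denotes constants depending on $\Lambda T$ only. Whenever $u_\varepsilon$ appears, we assume $32\Lambda\varepsilon\le1$ and $u_{0\varepsilon}\in D(\phi)$.

**2.1. Well-posedness for (1.1).** We have $\partial\phi(x)=\partial\psi(x)-\Lambda x$ and $\overline{D(\partial\phi)}=\overline{D(\phi)}$. We use the following facts from [Bre73b, Ch. III]. For $u_0\in\overline{D(\phi)}$ and $f\in L^1(0,T;H)$, problem (1.1) has a unique weak solution, that is, a uniform limit of strong solutions. Two weak solutions satisfy

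$$\|u-\tilde u\|_C\le \mathrm e^{\Lambda T}\big(|u_0-\tilde u_0|+\|f-\tilde f\|_{L^1}\big). \tag{2.1}$$

If $u_0\in D(\phi)$ and $f\in L^2(0,T;H)$, then $u\in H^1(0,T;H)$, the function $\psi(u)$ is absolutely continuous, and almost everywhere

$$\eta\doteq f+\Lambda u-u'\in\partial\psi(u),\qquad \psi(u)'=(\eta,u'). \tag{2.2}$$

Let $x_\varepsilon\doteq(\mathrm{id}+\varepsilon\partial\psi)^{-1}u_0$. The set $D_{r,\infty}$ of [Bré73a] consists of those $u_0$ for which $|u_0-x_\varepsilon|=O(\varepsilon^r)$. Choosing $x=x_\varepsilon$ in (1.3) gives

$$\kappa(\varepsilon)\le2|u_0-x_\varepsilon|+\Lambda\varepsilon|x_\varepsilon|.$$

Hence $\kappa(\varepsilon)=o(1)$ for $u_0\in\overline{D(\phi)}$ and $\kappa(\varepsilon)=O(\varepsilon^r)$ for $u_0\in D_{r,\infty}$. The choice $x=u_0$ gives $\kappa(\varepsilon)=O(\varepsilon)$ for $u_0\in D(\partial\phi)$.

**2.2. Function spaces.** Set $J\doteq(-\infty,T)$ and $\delta_hw\doteq w-w(\cdot-h)$. For $I=J$ or $I=\mathbb R$, let

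$$[w]_I\doteq\max\Big\{\|w\|_{L^\infty(I;H)},\ \sup_{k>0}k^{-1/2}\|\delta_kw\|_{L^2(I;H)}\Big\}.$$

For an $H$-valued distribution $g$ on $J$, let

$$\|g\|_*\doteq\sup\big\{\langle g,w\rangle:\ w\in C_c^\infty(J;H),\ [w]_{\mathbb R}\le1\big\}.$$

Neither $[\cdot]_J$ nor $\|\cdot\|_*$ increases under a delay $w\mapsto w(\cdot-s)$ with $s\ge0$. Moreover, $\|g\|_*\le\|g\|_{L^1(J;H)}$, and $\|\cdot\|_*$ is lower semicontinuous under convergence of distributions.

We write $f=F'$ with $F\in C([0,T];H)$ and $F(0)=0$, and we extend $F$ by zero to negative times. This defines $\omega$ in (1.3). Splitting a translation into steps of length at most $\varepsilon$, we obtain

$$\omega(h)\le2q(h)\,\omega(\varepsilon),\qquad q(h)\doteq\max\{1,h/\varepsilon\}. \tag{2.3}$$

**Lemma 2.1 (Cutoff and duality).** *Let $[w]_J<\infty$ and $t\le T$. Then $[w1_{(-\infty,t)}]_{\mathbb R}\le\sqrt2\,[w]_J$. If in addition $w$ vanishes for negative times and $g\in L^1(J;H)$, then*

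$$\Big|\int_{-\infty}^t(g,w)\Big|\le\sqrt2\,\|g\|_*[w]_J. \tag{2.4}$$

*Proof.* Let $W\doteq w1_{(-\infty,t)}$. The function $\delta_kW$ equals $\delta_kw$ before $t$, is bounded by $[w]_J$ on $(t,t+k)$, and vanishes afterwards. This proves the first claim.

For the second, convolve $W$ with standard mollifiers supported in $(-1/n,0)$. The resulting functions belong to $C_c^\infty(J;H)$, have norm at most $[W]_{\mathbb R}$, and converge to $W$ boundedly and almost everywhere. Dominated convergence gives (2.4). ∎

Let $S_j\doteq\{\zeta\in\mathbb R:2^j\le|\zeta|<2^{j+1}\}$. For $\alpha>0$, a function $G\in L^2(\mathbb R;H)$ belongs to $B^\alpha_{2,p}$ if its Fourier transform satisfies $(2^{j\alpha}\|\widehat G\|_{L^2(S_j)})_{j\ge0}\in\ell^p$. The space $B^{\alpha-1}_{2,p}(0,T;H)$ consists of the restrictions of the derivatives of such functions. If $\alpha>1/2$, or if $\alpha=1/2$ and $p=1$, then $\widehat G$ is integrable and $G$ is continuous.

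**2.3. Well-posedness for the minimum problem.** The force term in (1.2) is interpreted through the formula

$$\int_0^T(f,z)\doteq(F(T),z(T))-\int_0^T(F,z'),\qquad z\in H^1(0,T;H).$$

**Proposition 2.2 (Minimizers).** *For every continuous $F$, the functional $I_\varepsilon$ has a unique minimizer $u_\varepsilon$ in $K(u_{0\varepsilon})$, and*

$$\frac14\int_0^T\mathrm e^{-t/\varepsilon}|w'-u_\varepsilon'|^2\le I_\varepsilon(w)-I_\varepsilon(u_\varepsilon)\qquad\forall w\in K(u_{0\varepsilon}). \tag{2.5}$$

*For fixed $\varepsilon$ and $u_{0\varepsilon}$, the map $F\mapsto u_\varepsilon$ is continuous from $C([0,T];H)$ to $H^1(0,T;H)$.*

*Proof.* If $z(0)=0$, integration by parts gives $\int_0^T\mathrm e^{-t/\varepsilon}|z|^2\le2\varepsilon\int_0^T\mathrm e^{-t/\varepsilon}(z,z')$. Hence

$$\int_0^T\mathrm e^{-t/\varepsilon}|z|^2\le4\varepsilon^2\int_0^T\mathrm e^{-t/\varepsilon}|z'|^2.$$

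Since $4\Lambda\varepsilon\le1/2$, the functional $w\mapsto I_\varepsilon(w)-\frac14\int_0^T\mathrm e^{-t/\varepsilon}|w'|^2$ is therefore convex on $K(u_{0\varepsilon})$. It is also lower semicontinuous, and it is finite at the constant trajectory. Existence, uniqueness, and (2.5) follow.

Adding the inequalities (2.5) for two forces, each tested with the other minimizer, shows that $F\mapsto u_\varepsilon$ is Lipschitz continuous. ∎

## 3. An approximate solution of the Euler equation

In this section $f\in L^2(0,T;H)$, and $u$ solves (1.1) with initial value $x\in D(\phi)$. We set $u(t)\doteq x$ for $t<0$, and we let $U$ be the extension of $u$ from $J$ to $\mathbb R$ by even reflection about $T$. Define

$$A_\varepsilon g(t)\doteq\int_0^\infty\mathrm e^{-s}g(t+\varepsilon s)\,\mathrm ds,\qquad v\doteq A_\varepsilon U.$$

Then $v\in H^2(0,T;H)$, and in $(0,T)$ we have

$$\varepsilon v'=v-u,\qquad-\varepsilon v''+v'+\eta=f+\Lambda u. \tag{3.1}$$

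The failure of $\eta$ to be a subgradient of $\psi$ at $v$ is measured by

$$d\doteq\psi(v)-\psi(u)-(\eta,v-u)\ge0.$$

By Jensen's inequality, $\psi(v)$ is bounded and $d$ is integrable.

**Theorem 3.1 (Comparison).** *Let $R_\varepsilon\doteq|u_{0\varepsilon}-x|^2+\|v-u\|_C^2+\int_0^Td$. Then*

$$\|u_\varepsilon-v\|_C^2+\varepsilon\int_0^T(1-\mathrm e^{-s/\varepsilon})|u_\varepsilon'-v'|^2\,\mathrm ds\le cR_\varepsilon. \tag{3.2}$$

*Proof.* Put $z\doteq u_\varepsilon-v$ and $y\doteq|z|^2/2$. Let $\theta\ge0$ be Lipschitz continuous with $\theta(0)=0$. For small $\sigma>0$, the trajectory $s\mapsto u_\varepsilon(s)-\sigma\mathrm e^{s/\varepsilon}\theta(s)z(s)$ lies in $K(u_{0\varepsilon})$. At each time it is a convex combination of $u_\varepsilon$ and $v$. We use the minimality of $u_\varepsilon$ and the convexity of $\psi$, multiply by $\varepsilon/\sigma$, and let $\sigma\to0$ to find

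$$\int_0^T\Big(\big(u_\varepsilon',\varepsilon(\theta z)'+\theta z\big)+\theta\big(\psi(u_\varepsilon)-\psi(v)\big)-\theta(f+\Lambda u_\varepsilon,z)\Big)\le0.$$

Testing the second equation in (3.1) with $\theta z$ gives

$$\int_0^T\Big(\big(v',\varepsilon(\theta z)'+\theta z\big)+\theta(\eta,z)-\theta(f+\Lambda u,z)\Big)=\theta(T)\big(v(T)-u(T),z(T)\big).$$

Since $\eta\in\partial\psi(u)$, we have $\psi(u_\varepsilon)-\psi(v)-(\eta,z)\ge-d$. Subtracting the two relations, we obtain

$$\int_0^T\Big(\varepsilon\theta|z'|^2+(\varepsilon\theta'+\theta)y'\Big)\le\int_0^T\theta\big(d+\Lambda(u_\varepsilon-u,z)\big)+\theta(T)\|v-u\|_C|z(T)|.$$

Given $t\in[0,T]$, let $\theta=\theta_t$ solve $\varepsilon\theta'+\theta=1_{(0,t)}$ with $\theta(0)=0$. Then

$$0\le\theta_t(s)\le\min\{1,\mathrm e^{-(s-t)/\varepsilon}\}.$$

Moreover, $y(0)\le R_\varepsilon$ and $(u_\varepsilon-u,z)\le3y+|v-u|^2/2$. Young's inequality now yields

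$$y(t)+\varepsilon\int_0^T\theta_t|z'|^2\le cR_\varepsilon+3\Lambda\int_0^T\theta_ty+\frac14\theta_t(T)y(T). \tag{3.3}$$

Let $Y\doteq\max_{[0,T]}\mathrm e^{-8\Lambda s}y(s)$. As $32\Lambda\varepsilon\le1$, we have $\theta_t(T)y(T)\le Y\mathrm e^{8\Lambda t}$ and

$$3\Lambda\int_0^T\theta_ty\le3\Big(\frac18+\frac{\Lambda\varepsilon}{1-8\Lambda\varepsilon}\Big)Y\mathrm e^{8\Lambda t}\le\frac12Y\mathrm e^{8\Lambda t}.$$

Thus (3.3) implies $Y\le cR_\varepsilon+\frac34Y$, which bounds the first term in (3.2). The second term is bounded by (3.3) at $t=T$, because $\theta_T(s)=1-\mathrm e^{-s/\varepsilon}$. ∎

## 4. Proof of Theorem 1.1

**4.1. Key estimate.** Keep the setting of Section 3 and assume in addition that $\xi\in\partial\phi(x)$. Extend $\eta$ by the value $\xi+\Lambda x$ to negative times, so that $\eta\in\partial\psi(u)$ almost everywhere in $J$. Set

$$b(s,t)\doteq\psi(u(s))-\psi(u(t))-\big(\eta(t),u(s)-u(t)\big)\ge0$$

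and

$$P(h)\doteq\int_J(\delta_h\eta,\delta_hu)=\int_J\big(b(t,t-h)+b(t-h,t)\big)\,\mathrm dt. \tag{4.1}$$

**Lemma 4.1 (Key estimate).** *Let $\varepsilon>0$ and $\Omega\doteq\omega(\varepsilon)+\varepsilon|\xi|$. Then*

$$[\delta_hu]_J^2+P(h)\le c\,\Omega^2q(h)^2\qquad\forall h>0. \tag{4.2}$$

*Proof.* On $J$ we have $u'+\eta=g+\Lambda u$, where $g\doteq f+\xi1_{(-\infty,0)}$. Since $\delta_hg=\delta_hf-\xi1_{(0,h)}$, inequality (2.3) gives

$$\|\delta_hg\|_*\le2\Omega q(h).$$

Define

$$M\doteq\sup_{h>0}\frac{[\delta_hu]_J}{q(h)}.$$

This number is finite, because $[\delta_hu]_J\le2[u-x]_J$ and $u-x\in H^1(J;H)$. We shall prove that $M^2\le c\,\Omega M$.

*Step 1: first differences.* The function $\delta_hu$ vanishes for $t\le0$, and

$$\frac12|\delta_hu(t)|^2+\int_0^t(\delta_h\eta,\delta_hu)=\int_0^t(\delta_hg,\delta_hu)+\Lambda\int_0^t|\delta_hu|^2.$$

By (2.4), the first term on the right is at most $2\sqrt2\,\Omega Mq(h)^2$. Monotonicity and Gronwall's lemma give

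$$\|\delta_hu\|_C^2+P(h)\le c\,\Omega Mq(h)^2. \tag{4.3}$$

*Step 2: second differences with $k\le h$.* Let $w\doteq\delta_hu$. We start from the identity

$$\frac12\|\delta_kw\|_{L^2(J)}^2=\int_0^k\!\!\int_J\big(w'(t-\sigma),\delta_\sigma w(t)\big)\,\mathrm dt\,\mathrm d\sigma \tag{4.4}$$

and insert $w'=\delta_hg+\Lambda w-\delta_h\eta$. We estimate the three inner integrals for fixed $\sigma\le k$.

By (2.4), the term containing $g$ is at most

$$\sqrt2\,\|\delta_hg\|_*[\delta_\sigma w]_J\le c\,\Omega Mq(h)^2.$$

The term containing $\Lambda$ is at most $2\Lambda T\|w\|_C^2$, which is controlled by (4.3).

For the term containing $\eta$ we use the four-point identity

$$\big(\eta(p)-\eta(p'),u(s)-u(s')\big)=b(s,p')+b(s',p)-b(s,p)-b(s',p').$$

Take $s=t$, $s'=t-h$, $p=t-\sigma$, and $p'=t-h-\sigma$. Since $b\ge0$, we get

$$-\big(\delta_h\eta(t-\sigma),\delta_\sigma w(t)\big)\le(\delta_h\eta,\delta_hu)(t-\sigma)+b(t,t-\sigma)+b(t-h,t-h-\sigma).$$

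By (4.1), the integral of the right-hand side over $J$ is at most $P(h)+2P(\sigma)$. As $q(\sigma)\le q(h)$, relations (4.3) and (4.4) give

$$\|\delta_k\delta_hu\|_{L^2(J)}\le c\,(\Omega Mk)^{1/2}q(h)\qquad\text{for }0<k\le h. \tag{4.5}$$

*Step 3: second differences with $k>h$.* We argue as in the classical proof of Marchaud's inequality. Choose $n$ with $2^{n-1}h<k\le2^nh$. Iterating $\delta_h=\frac12\delta_{2h}+\frac12\delta_h^2$, we find

$$\delta_h=2^{-n}\delta_{2^nh}+\sum_{j=0}^{n-1}2^{-j-1}\delta_{2^jh}^2.$$

Now apply $\delta_k$, whose norm on $L^2(J;H)$ is at most $2$. By (4.5) and $q(2^jh)\le2^jq(h)$,

$$\|\delta_k\delta_hu\|_{L^2(J)}\le c\,(\Omega M)^{1/2}q(h)\Big(k^{1/2}+\sum_{j=0}^{n-1}(2^jh)^{1/2}\Big)\le c\,(\Omega Mk)^{1/2}q(h).$$

The three steps show that $[\delta_hu]_J^2\le c\,\Omega Mq(h)^2$ for all $h>0$. Therefore $M\le c\,\Omega$, and (4.2) follows from (4.3). ∎

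**4.2. Proof of Theorem 1.1.** Assume first that $f\in L^2(0,T;H)$. Fix $x$ and $\xi\in\partial\phi(x)$, and let $u^x$ be the solution starting from $x$. We apply Section 3 and Subsection 4.1 to $u^x$.

Undoing the reflection, for $t\in[0,T]$ we can write

$$v(t)=\int_Jm(t,s)u^x(s)\,\mathrm ds,\qquad m(t,s)\doteq\frac1\varepsilon\Big(\mathrm e^{-(s-t)/\varepsilon}1_{\{s>t\}}+\mathrm e^{-(2T-s-t)/\varepsilon}\Big).$$

Here $m(t,\cdot)$ is a probability density on $J$, and $m(t,s)\le(2/\varepsilon)\mathrm e^{-|t-s|/\varepsilon}$. Hence (4.2) gives

$$\|v-u^x\|_C\le\frac4\varepsilon\int_0^\infty\mathrm e^{-h/\varepsilon}\|\delta_hu^x\|_C\,\mathrm dh\le c\,\Omega.$$

By Jensen's inequality, $d(t)\le\int_Jm(t,s)b(s,t)\,\mathrm ds$. Using (4.1) and (4.2), we obtain

$$\int_0^Td\le\frac2\varepsilon\int_0^\infty\mathrm e^{-h/\varepsilon}P(h)\,\mathrm dh\le c\,\Omega^2.$$

We have proved that

$$R_\varepsilon\le|u_{0\varepsilon}-x|^2+c\,\Omega^2. \tag{4.6}$$

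Theorem 3.1 and (2.1) now yield

$$\|u_\varepsilon-u\|_C\le c\,\big(|u_{0\varepsilon}-u_0|+|u_0-x|+\varepsilon|\xi|+\omega(\varepsilon)\big).$$

Taking the infimum over $x$ and $\xi$ proves (1.4).

For a general force, let $F_n\doteq\rho_n*F$, where $\rho_n$ is a standard mollifier supported in $(0,1/n)$. Then $F_n$ is smooth, vanishes for $t\le0$, and converges to $F$ uniformly. Since delays do not increase $\|\cdot\|_*$, the modulus of $f_n\doteq F_n'$ is at most $\omega$.

Let $u^n$ and $u^n_\varepsilon$ be the corresponding solutions and minimizers. For fixed $\varepsilon$ and $u_{0\varepsilon}$, Proposition 2.2 gives $u^n_\varepsilon\to u_\varepsilon$ uniformly. By the case already treated,

$$\limsup_{n,l\to\infty}\|u^n-u^l\|_C\le2c\,\big(|u_{0\varepsilon}-u_0|+\kappa(\varepsilon)+\omega(\varepsilon)\big).$$

The left-hand side does not depend on $\varepsilon$ or $u_{0\varepsilon}$, and the right-hand side can be made arbitrarily small. Thus $u^n$ converges uniformly to some $u$, and (1.4) passes to the limit. By (1.4), the limit does not depend on the mollifiers. If $f\in L^1(0,T;H)$, it is the weak solution, by (2.1). ∎

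## 5. Extensions and comments

From now on $c$ may depend on the data, but not on $\varepsilon$ or $h$.

**5.1. Convergence rates.** To obtain Corollary 1.2, it remains to estimate $\omega$.

**Lemma 5.1 (Modulus of the force).** *Let $G\in L^2(\mathbb R;H)$ be continuous, with $G'=f$ in $(0,T)$. Then, with an absolute constant $c$,*

$$\omega(h)\le c\sum_{j\in\mathbb Z}\min\{1,2^jh\}\,2^{j/2}\|\widehat G\|_{L^2(S_j)}. \tag{5.1}$$

*Proof.* By mollification and lower semicontinuity, we may assume that $G\in H^1(\mathbb R;H)$. Let $0<s\le h$, and let $w\in C_c^\infty(J;H)$ satisfy $[w]_{\mathbb R}\le1$. With $W\doteq w1_{(s,\infty)}$ we have

$$\langle\delta_sf,w\rangle=\int_{\mathbb R}(G',z),\qquad z\doteq1_{(0,\infty)}\big(w-w(\cdot+s)\big)=W-W(\cdot+s)+w1_{(0,s)}.$$

Lemma 2.1 gives $[W]_{\mathbb R}+[w1_{(0,s)}]_{\mathbb R}\le c$.

On $S_j$ we have $|1-\mathrm e^{-\mathrm i2^{-j}\zeta}|\ge2\sin(1/2)$. By Plancherel's theorem, the Fourier transforms of $W$ and $w1_{(0,s)}$ therefore have $L^2(S_j)$ norm at most $c\,2^{-j/2}$. The second transform is also bounded pointwise by $cs$. Since $|1-\mathrm e^{\mathrm is\zeta}|\le\min\{2,s|\zeta|\}$, we conclude that

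$$\|\widehat z\|_{L^2(S_j)}\le c\min\{1,2^jh\}\,2^{-j/2}.$$

The Cauchy–Schwarz inequality on each $S_j$ gives (5.1). ∎

*Proof of Corollary 1.2.* The orders of $\kappa$ were found in Subsection 2.1. The modulus $\omega(h)$ is subadditive in $f$, so we may treat each summand of the force separately.

The bound $\omega(h)\le\sup_{s\le h}\|\delta_sf\|_{L^1(J)}$ gives $\omega(h)=o(1)$ for $f\in L^1$ and $\omega(h)=O(h)$ for $f\in BV$.

For $f\in B^{-1/2}_{2,1}$, the series (5.1) tends to zero by dominated convergence. For $f\in B^{1/2}_{2,1}$, it is at most $ch\sum_j2^{3j/2}\|\widehat G\|_{L^2(S_j)}\le ch$. For $f\in B^{r-1/2}_{2,\infty}$, it is at most

$$c\sum_{j\in\mathbb Z}\min\{1,2^jh\}2^{-jr}\le ch^r.$$

Theorem 1.1 completes the proof. ∎

**5.2. Strong convergence.** Theorem 3.1 also controls the time derivatives.

**Theorem 5.2 (Convergence in $H^1$).** *Let $u_0\in D(\phi)$ and $f\in L^2(0,T;H)$.*

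(i) *If $|u_{0\varepsilon}-u_0|=o(\varepsilon^{1/2})$ and $\phi(u_{0\varepsilon})\to\phi(u_0)$, then $u_\varepsilon\to u$ strongly in $H^1(0,T;H)$ and $\|u_\varepsilon-u\|_C=o(\varepsilon^{1/2})$.*

(ii) *If $u_{0\varepsilon}=u_0\in D(\partial\phi)$ and $\omega(h)=O(h^r)$ with $1/2<r\le1$, then $\|u_\varepsilon'-u'\|_{L^2}=O(\varepsilon^{r-1/2})$.*

The assumptions in (i) hold for $u_{0\varepsilon}=u_0$. They also hold for the data of [MS11, Subsect. 2.5], which lie on an $H^1$ curve issuing from $u_0$ and have subgradients of size $O(\varepsilon^{-1/2})$.

*Proof.* We use Section 3 with $x=u_0$. The weight in (3.2) vanishes at $s=0$, so we first estimate the initial layer. Let

$$\Gamma\doteq\varepsilon A_\varepsilon(f1_{(0,T)}),\qquad E_\varepsilon\doteq\frac1\varepsilon\int_0^T\mathrm e^{-t/\varepsilon}\big(\phi(u_{0\varepsilon})-\phi(u_\varepsilon)\big).$$

Comparison of $u_\varepsilon$ with the constant trajectory and Fubini's theorem give

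$$\frac12\int_0^T\mathrm e^{-t/\varepsilon}|u_\varepsilon'|^2\le E_\varepsilon+\frac1\varepsilon\int_0^T\mathrm e^{-t/\varepsilon}(\Gamma,u_\varepsilon')\le E_\varepsilon+\frac{\|\Gamma\|_C^2}\varepsilon+\frac14\int_0^T\mathrm e^{-t/\varepsilon}|u_\varepsilon'|^2.$$

By (3.1), we also have $\int_0^T\mathrm e^{-t/\varepsilon}|v'|^2\le\|v-u\|_C^2/\varepsilon$. Combining these bounds with (3.2), we find

$$\|u_\varepsilon'-u'\|_{L^2}^2\le c\Big(\|v'-u'\|_{L^2}^2+\frac{R_\varepsilon+\|\Gamma\|_C^2}\varepsilon+E_\varepsilon^+\Big). \tag{5.2}$$

(i) For $g\in L^2(\mathbb R;H)$ we have $A_\varepsilon g\to g$ in $L^2$ and $\varepsilon^{1/2}\|A_\varepsilon g\|_{L^\infty}\to0$. The latter follows from the bound $\varepsilon^{1/2}\|A_\varepsilon g\|_{L^\infty}\le\|g\|_{L^2}$ and the density of bounded functions. Since $v'=A_\varepsilon U'$, we get $v'\to u'$ in $L^2(0,T;H)$ and

$$\|v-u\|_C+\|\Gamma\|_C=o(\varepsilon^{1/2}).$$

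Let $p\doteq A_\varepsilon(\psi(U))$. Then $\psi(v)\le p=\psi(u)+\varepsilon p'$ in $(0,T)$. Hence, by (2.2),

$$\frac1\varepsilon\int_0^Td\le p(T)-p(0)-\int_0^T(\eta,v')\ \longrightarrow\ \psi(u(T))-\psi(u_0)-\int_0^T(\eta,u')=0.$$

Thus $R_\varepsilon=o(\varepsilon)$, and (3.2) gives $\|u_\varepsilon-u\|_C=o(\varepsilon^{1/2})$.

In particular, $u_\varepsilon$ is uniformly bounded, so $\phi(u_\varepsilon)$ is uniformly bounded below. Also $u_\varepsilon(\varepsilon s)\to u_0$ for each $s\ge0$. Lower semicontinuity and Fatou's lemma give $\limsup E_\varepsilon\le0$. The claim follows from (5.2).

(ii) Fix $\xi\in\partial\phi(u_0)$, so that $\Omega=O(\varepsilon^r)$ in Lemma 4.1. By (4.6), $R_\varepsilon\le c\,\Omega^2$.

Apply (2.4) to $g=\delta_hf$ and to test functions which are constant on $(0,T)$. This gives $\|\delta_hF\|_C\le\sqrt2\,\omega(h)$. Since

$$\Gamma(t)=\int_0^\infty\mathrm e^{-s}\big(F(\min\{t+\varepsilon s,T\})-F(t)\big)\,\mathrm ds,$$

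we infer that $\|\Gamma\|_C\le c\,\Omega$.

Next, (1.4) and (4.2) give $|u_\varepsilon(t)-u_0|\le c\,\Omega q(t)$. By λ-convexity,

$$\phi(u_0)-\phi(u_\varepsilon)\le|\xi||u_\varepsilon-u_0|+\frac\Lambda2|u_\varepsilon-u_0|^2.$$

Hence $E_\varepsilon\le c\,\Omega^2/\varepsilon$.

It remains to estimate $v'-u'$. We claim that

$$\|\delta_h^2U\|_{L^2(\mathbb R)}\le c\,h^{1/2}\Omega q(h).$$

On $J$, and by reflection on $(T+2h,\infty)$, this is the $L^2$ part of (4.2). On $(T,T+2h)$ it follows from the $L^\infty$ part. Now

$$A_{\varepsilon/2}U'-A_\varepsilon U'=-\frac1\varepsilon\int_0^\infty\mathrm e^{-s}(\delta_{\varepsilon s/2}^2U)(\cdot+\varepsilon s)\,\mathrm ds,$$

so this difference has $L^2$ norm at most $c\,\varepsilon^{r-1/2}$. Summing over the scales $2^{-j}\varepsilon$, $j\ge0$, yields $\|v'-u'\|_{L^2}\le c\,\varepsilon^{r-1/2}$. We conclude by (5.2). ∎

**5.3. Sharpness of the convergence rates.** Consider first $H=\mathbb R$, $\phi=0$, $u_{0\varepsilon}=u_0$, and $f\in L^2(0,T)$. Then

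$$u_\varepsilon'=A_\varepsilon(f1_{(0,T)}),\qquad u_\varepsilon(t)-u(t)=\varepsilon\big(u_\varepsilon'(t)-u_\varepsilon'(0)\big).$$

For $f=1$, the uniform error is $\varepsilon(1-\mathrm e^{-T/\varepsilon})$, so order one is optimal. Since $u_\varepsilon'(T)=0$, the same formulas show that the error is $O(\varepsilon)$ exactly when $f$ is essentially bounded. In particular, $B^{1/2}_{2,1}$ cannot be replaced by $H^{1/2}$ in Corollary 1.2.

For nonlinear problems, boundedness or even Hölder continuity of $f$ does not ensure order one. A constraint can retain many small errors in mutually orthogonal directions.

**Theorem 5.3 (Lower bounds).** *Let $T=1$, $H=\ell^2$, and $u_0=u_{0\varepsilon}=0$. Let $\phi$ be the indicator function of the cone of nonnegative sequences. For each $\alpha\in[1/2,3/2)$ there exist $\gamma>0$ and a continuous $F:\mathbb R\to H$, supported in $[0,1]$ and satisfying $\|\delta_h^2F\|_{L^\infty}\le ch^\alpha$ for all $h>0$, such that the following holds for $f=F'$.*

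(i) *If $\alpha>1/2$, then $|u_\varepsilon(1)-u(1)|\ge\gamma\,\varepsilon^{\alpha-1/2}$ for $\varepsilon=2^{-n}$, $n\ge1$.*

(ii) *If $\alpha=1/2$, then $|u_\varepsilon(1)|\to\infty$ as $\varepsilon\to0$.*

Such an $F$ belongs to $B^\alpha_{2,\infty}$, and to the Hölder space $C^\alpha$ if $\alpha\ne1$. Taking $\alpha=r+1/2$, we see that the second row of Corollary 1.2 is optimal for every $r\in(0,1)$. In particular, for $f\in C^s([0,T];H)$ with $0<s<1/2$, the best general order is $s+1/2$.

*Proof.* Take a nonzero $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$, and set

$$\beta\doteq\chi-\chi',\qquad\gamma\doteq-\min\beta.$$

Then $\gamma>0$, since $\chi'\le\chi$ would force $\chi\le0$.

Index the coordinates of $\ell^2$ by pairs $(n,k)$ with $n\ge1$ and $0\le k<2^n$. Define

$$F_{n,k}(t)\doteq2^{-n\alpha}\beta(2^nt-k).$$

For fixed $n$, these functions have disjoint supports. Thus $F$ is continuous and

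$$|\delta_h^2F(t)|^2\le c\sum_{n\ge1}2^{-2n\alpha}\min\{1,2^nh\}^4\le ch^{2\alpha}.$$

Each coordinate of $u_\varepsilon$ minimizes a scalar WED functional with the constraint of being nonnegative and with the smooth force $F_{n,k}'$. By Theorem 1.1, it converges uniformly to the solution of the scalar flow. This solution is given by Skorokhod's reflection formula,

$$u_{n,k}(t)=F_{n,k}(t)-\min_{[0,t]}F_{n,k}.$$

In particular, $u_{n,k}(1)=\gamma\,2^{-n\alpha}$.

If $\alpha=1/2$, Fatou's lemma gives

$$\liminf_{\varepsilon\to0}|u_\varepsilon(1)|^2\ge\sum_{n\ge1}2^n\gamma^22^{-n}=\infty,$$

which proves (ii).

If $\alpha>1/2$, Corollary 1.2 applies, so the $u_{n,k}$ are the coordinates of $u$. Let $\varepsilon=2^{-n}$ and $w(t)\doteq2^{-n\alpha}\chi(2^nt-k)$. Then

$$-\varepsilon w''+w'=F_{n,k}',\qquad w(0)=w'(1)=0.$$

Hence $w$ minimizes the scalar functional without the constraint. Being nonnegative, it is the $(n,k)$ coordinate of $u_\varepsilon$.

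Since $w(1)=0$, each of the $2^n$ coordinates of level $n$ carries the error $\gamma\,2^{-n\alpha}$ at time $1$. Adding the squares proves (i). ∎

**5.4. Approximate minimizers.** Let $w_\varepsilon\in K(u_{0\varepsilon})$ satisfy $I_\varepsilon(w_\varepsilon)\le I_\varepsilon(u_\varepsilon)+\alpha_\varepsilon$. By (2.5) and the Cauchy–Schwarz inequality,

$$\|w_\varepsilon-u_\varepsilon\|_C^2\le4\varepsilon\,\mathrm e^{T/\varepsilon}\alpha_\varepsilon.$$

Thus, for $0<r\le1$, a uniform error $O(\varepsilon^r)$ passes from $u_\varepsilon$ to $w_\varepsilon$ whenever $\alpha_\varepsilon=O(\varepsilon^{2r-1}\mathrm e^{-T/\varepsilon})$.

## 6. Applications

Throughout this section we take $u_{0\varepsilon}=u_0$.

**6.1. Parabolic variational inequalities.** Let $\mathcal O\subset\mathbb R^N$ be a bounded domain and $H=L^2(\mathcal O)$. Let $\phi(w)\doteq\frac12\int_{\mathcal O}|\nabla w|^2$ for $w\in H^1_0(\mathcal O)$ above a given obstacle, and $\phi(w)\doteq\infty$ otherwise.

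If $u_0\in D(\phi)$ and $\Delta u_0\in L^2(\mathcal O)$, then $-\Delta u_0\in\partial\phi(u_0)$. For $f\in BV(0,T;L^2(\mathcal O))$ we therefore obtain

$$\max_{[0,T]}\|u_\varepsilon-u\|_{L^2(\mathcal O)}\le c\varepsilon,\qquad\|\partial_t(u_\varepsilon-u)\|_{L^2(\mathcal O\times(0,T))}\le c\varepsilon^{1/2}.$$

**6.2. Evolution of microstructure.** In the bistable bar and island growth models of Conti & Ortiz [CO08], the relaxed energy is the indicator function of a closed convex set; see [MS11, Subsects. 7.5–7.6].

For such an energy, $\kappa\equiv0$ whenever $u_0$ belongs to the set. If the load $f$ is constant in time, then $\omega(\varepsilon)\le\varepsilon|f|$. The relaxed minimizers thus satisfy $\|u_\varepsilon-u\|_C\le c\varepsilon|f|$ with an absolute constant $c$.

**6.3. Rough loads.** Let $u_0\in D(\partial\phi)$ and $f=F'$, where $F\in C^\alpha([0,T];H)$ and $1/2<\alpha<1$. Since $C^\alpha\subset B^\alpha_{2,\infty}$ on bounded intervals, Corollary 1.2 gives

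$$\|u_\varepsilon-u\|_C=O(\varepsilon^{\alpha-1/2}).$$

This applies path by path to an $H$-valued fractional Brownian motion with Hurst index $\mathsf h>1/2$, and it yields every order below $\mathsf h-1/2$.
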